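# Long Queues Before Old Packets: Optimal Delay Rate-Functions in Multi-Channel Wireless Networks with Unbounded Batch Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a downlink with $n$ users and $n$ i.i.d. ON-OFF channels. For bounded arrivals, Ji, Gupta, Lin and Shroff proved that every Oldest Packets First (OPF) policy maximizes the decay-rate, in $n$, of the probability that some packet has waited more than $b$ time-slots. We ask whether this remains true without the bound. Our arrivals are finite-state Markov-modulated and i.i.d. across users, the load is below one, and the batch sizes are unbounded with a superexponential, exponential or Weibull tail. We determine the optimal rate-function and the rate-function of the OPF policies, which is the same for all of them. The two agree for superexponential tails. For the other tails they can differ, and then *every* OPF policy is suboptimal. For instance, with i.i.d. geometric batches of mean $1/2$ and ON probability $1/2$, OPF loses a factor $(4/3)^{n+o(n)}$ at every $b\ge2$. We then give an $O(n^2)$ policy that serves long queues first and old packets second. It uses neither $b$ nor the statistics, attains the optimal rate-function for all three types of tail, and is throughput-optimal for every $n$.

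## I. Introduction

A scheduler for an OFDM downlink must share many fading channels among many users, and is judged by its throughput, delay and complexity. For ON-OFF channels, Ji, Gupta, Lin and Shroff [1] found a simple principle for delay. Any policy that serves the longest feasible run of oldest packets in each time-slot, called an OPF policy, attains the best delay rate-function as the system grows.

The same paper shows that an OPF policy can be unstable in a two-user system at a feasible load. That example uses batches that exceed the number of channels. The delay theorem excludes such batches, because it bounds the batch size by a constant while $n$ grows. However, a geometric batch exceeds $n$ with probability $e^{-\Theta(n)}$, which is exactly the scale that the rate-function measures. This leads to the question of this paper: *Should the oldest packets still go first when batch sizes are unbounded, and if not, what should?*

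We first review related work. Bodas et al. [2], [3] studied the queue-length rate-function in the many-channel regime and introduced the Server-Side Greedy rule. Sharma and Lin [4] turned to delay and proposed Delay Weighted Matching (DWM). The optimal delay rate-function, the OPF condition and an optimal $O(n^{2.5}\log n)$ hybrid policy are from [1]. Later, a greedy $O(n^2)$ policy was shown to be within one time-slot of optimal [5], and OPF optimality was extended to a class of time-correlated channels [6]. All of these delay results assume bounded arrivals.

Unbounded arrivals have been treated for a single queue with many sources [7], and heavy tails for wireless systems of fixed size [8]. In a light-tailed single-server queue, first-come first-served has the optimal decay-rate [9], and only its prefactor can be improved, by favoring *small* jobs [10]. We will see that here the decay-rate itself can be improved, by favoring *large* batches.

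Our contributions are as follows. The delay results hold under the Markov-modulation and tail assumptions of Section II.

First, we derive an upper bound on the rate-function of any policy (Theorem 1). It includes a new cause of delay, in which one user receives a batch of order $n$.

Second, we compute the exact rate-function of all OPF policies (Theorem 2). For light-tailed arrivals that are i.i.d. in time, OPF is optimal at every ON probability if and only if the tail is superexponential (Corollary 3). We also give an example in which no tie-breaking rule repairs the loss (Proposition 4).

Third, we develop an $O(n^2)$ hybrid policy whose stages are in the opposite order to those of [1]. It attains the upper bound (Theorem 5) and is throughput-optimal (Theorem 6).

Finally, we evaluate the gap in closed form for geometric batches.

## II. System Model

There are $n$ FIFO queues (users) and $n$ servers (channels), and time is slotted. The connectivities $C_{i,j}(t)$ are i.i.d. Bernoulli with parameter $q\in(0,1)$, independent of the arrivals. In each slot, a server can serve one packet from one connected queue, and a queue may use several servers. We write $d_i(t)=\sum_jC_{i,j}(t)$ and $d(t)=\min_i d_i(t)$. A policy may be randomized and may use all past and present arrivals and connectivities.

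A batch of $A_i(t)$ packets joins queue $i$ at the beginning of slot $t$, and served packets leave at the end of the slot. Let $A_i(t_1,t_2)=\sum_{\tau=t_1}^{t_2}A_i(\tau)$.

**Assumption 1.** Users are independent. User $i$ has a stationary, irreducible, aperiodic, finite-state Markov chain $Y_i$. Given $Y_i$, the batches $A_i(t)$ are independent, and the law of $A_i(t)$ depends only on $Y_i(t)$ and has finite mean.

This includes arrivals that are i.i.d. in time, and is all that the throughput analysis needs. The delay analysis also uses the following.

**Assumption 2.** All users have the same arrival law, which does not depend on $n$. The stationary batch size $A$ is unbounded, has mean $p<1$, and satisfies
$$\lim_{x\to\infty}-x^{-\alpha}\log \mathbb P(A>x)=\gamma,$$
where either $\alpha=1$ and $0<\gamma\le\infty$, or $0<\alpha<1$ and $0<\gamma<\infty$.

We call the tail *superexponential* if $\gamma=\infty$ (e.g., Poisson), *exponential* if $\alpha=1$ and $\gamma<\infty$ (e.g., geometric), and *Weibull* if $\alpha<1$.

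Let $W(t)$ be the largest packet age at the beginning of slot $t$. To avoid assuming that a policy has a steady state, we start the system empty at the end of slot $-N$ and let $\mathbb P(W(0)>b)$ denote the upper limit as $N\to\infty$. For an ergodic system this is the stationary probability. The *rate-function* at an integer threshold $b\ge0$ is
$$I(b)=\lim_{n\to\infty}-n^{-\alpha}\log\mathbb P(W(0)>b).$$
A policy is *rate-function delay-optimal* if it maximizes $I(b)$ for every $b$. It is *throughput-optimal* if, for each fixed $n$, it stabilizes every arrival rate vector strictly inside the optimal throughput region $\Lambda^*$ of [1].

## III. An Upper Bound on the Rate-Function

Suppose first that $\alpha=1$. Let $\varphi_t(\theta)=\log\mathbb E\,e^{\theta A_i(1,t)}$. As in [1], [4], define
$$I_A(t,x)=\sup_{\theta\ge0}\,[\theta(t+x)-\varphi_t(\theta)],\qquad I_A(x)=\inf_{t\in\{1,2,\dots\}}I_A(t,x).$$
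The function $\varphi_t$ is finite below $\gamma$ and infinite above it. By monotone convergence, the supremum may be restricted to $\theta<\gamma$. Hence, for $c>0$,
$$I_A(t,x+c)\le I_A(t,x)+c\gamma. \tag{1}$$
Since $A$ is unbounded, the convex function $I_A(t,\cdot)$ is finite everywhere, and therefore continuous.

For the channels, define
$$g(\theta)=-\log(1-q+qe^{-\theta}),\qquad I_X=g(\infty)=\log\frac1{1-q},\qquad I_\gamma=g(\gamma).$$
Here $g(\theta)/\theta$ is the effective capacity [11] of one link. Note that $I_\gamma<I_X$ exactly when $\gamma<\infty$. We now set
$$
I^*(b)=\begin{cases}
\min\Big\{(b+1)I_\gamma,\ \displaystyle\min_{0\le c\le b}\,[I_A(b-c)+cI_X]\Big\}, & \alpha=1,\\[2mm]
\gamma\,\big(\min\{q(b+1),\ b+1-p\}\big)^\alpha, & \alpha<1,
\end{cases}\tag{2}
$$
where $c$ ranges over integers.

**Theorem 1.** *Under Assumptions 1 and 2, every policy satisfies, for every $b\ge0$,*
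$$\limsup_{n\to\infty}-n^{-\alpha}\log\mathbb P(W(0)>b)\le I^*(b).$$

The first term in each line of (2) corresponds to a batch that exceeds what its user's links can carry in $b+1$ slots. The second corresponds to an overload of the whole system. When $\alpha=1$, the overload may be followed by $c$ slots in which one backlogged queue is disconnected. The proof is in Appendix B.

## IV. The Rate-Function of OPF Policies

Following [1], order the waiting packets by arrival slot, then by position within their batch, and then by queue index. The *prefix* of a slot is the longest initial segment of this order that can be served simultaneously.

**Definition 1.** A policy is *OPF* if it serves the prefix in every slot. It is *weakly OPF* if it does so for an order that it may choose anew in each slot, provided the order respects arrival slots and the FIFO order within each queue.

The OPF class contains DWM-$n$, the modified DWM policy and all the hybrid policies of [1]. Define
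$$
I_{\rm OPF}(b)=\begin{cases}
\min\Big\{(b+1)I_\gamma,\ \displaystyle\min_{0\le c\le b}\,[I_A(b-c)+cI_\gamma]\Big\}, & \alpha=1,\\[2mm]
\gamma\,\big(\min\{q(b+1),\ qb+1-p\}\big)^\alpha, & \alpha<1.
\end{cases}\tag{3}
$$

**Theorem 2.** *Under Assumptions 1 and 2, the rate-function of every OPF policy exists and equals $I_{\rm OPF}(b)$ for every $b\ge0$.*

The proof is in Appendix C, and the intuition is as follows. Packets spread over many queues can use almost all $n$ servers, whereas a single batch can use only about $qn$. An OPF policy may spend whole slots on the spread-out packets while a large batch waits behind them. The batch must then drain alone through its own links. To keep it in the system, these links need only be somewhat worse than usual, which costs $I_\gamma$ per slot instead of $I_X$.

Since Theorem 5 below shows that $I^*$ is attainable, comparing (2) with (3) decides when OPF is optimal.

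**Corollary 3.** *Let Assumptions 1 and 2 hold.*

1. *For superexponential tails, every OPF policy is rate-function delay-optimal.*
2. *For every arrival law that is i.i.d. in time and has an exponential tail, there is a nonempty open interval of values of $q$ for which $I_{\rm OPF}(b)<I^*(b)$ at all large $b$.*
3. *For Weibull tails, $I_{\rm OPF}(b)<I^*(b)$ if and only if $b\ge1$ and $p+q>1$.*

One may suspect that the loss comes only from the tie-breaking among packets of equal age. The next result shows that this is not so.

**Proposition 4.** *There is a two-state arrival process with an exponential tail, satisfying Assumptions 1 and 2, for which the following holds at $q=5/6$ and every $b\ge13$. We have $I^*(b)=(b+1)\log4$, while every weakly OPF policy satisfies*
$$\limsup_{n\to\infty}-\tfrac1n\log\mathbb P(W(0)>b)\le I^*(b)-\log\tfrac43 .$$

Both results are proved in Appendix D.

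## V. A Reversed Hybrid Policy

### A. The policy

Fix integers $\ell=\ell_n\ge1$ with $\ell\to\infty$ and $\ell/n\to0$, for example $\ell=\lceil\sqrt n\rceil$. Giving a queue one more server schedules its first unscheduled packet. A queue is *long* while it has more than $\ell$ unscheduled packets.

**Long Queues, then Oldest Packets (LQOP) policy.** Each slot has two stages.

1. For $j=1,\dots,n$ in turn, if server $j$ is connected to a long queue, assign it to the connected queue with the most unscheduled packets.
2. Declare all queues *open*. While some open queue has an unscheduled packet, take the open queue $i$ with the oldest such packet and apply the first rule that is possible:
   - (a) Assign to $i$ an idle server connected to it.
   - (b) Find a server $j$ connected to $i$ that was assigned in stage 2 to a queue $i'$, where $i'$ is connected to an idle server $j'$. Move $i'$ from $j$ to $j'$, and assign $j$ to $i$.
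   - (c) Close queue $i$.

Ties are broken by index. Stage 1 is the Server-Side Greedy rule of [3], restricted to long queues. Stage 2 is the queue-side greedy rule of [5], supplemented by short augmenting paths, a standard device for matching in random graphs [12].

### B. Rate-function delay optimality

**Theorem 5.** *Under Assumptions 1 and 2, the rate-function of LQOP equals $I^*(b)$ for every $b\ge0$. Hence $I^*$ is the optimal rate-function, and LQOP is rate-function delay-optimal.*

The proof is in Appendix E. The apparent danger is that young packets in long queues take servers from old packets. For an exponential tail, taking $xn$ servers in this way requires large batches of total size $xn$, which costs $\gamma x$ in the exponent. By (1), adding $xn$ packets to an overload costs at most as much, and that would hurt every policy. So the priority creates no cheaper route to a violation, and it removes the route that defeats OPF.

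LQOP need not serve even the oldest packet, so the sample-path dominance arguments of [1], [4], [5] do not apply. We instead charge each slot to either the ordinary traffic or the large batches, and bound the two jointly.

### C. Throughput optimality and complexity

**Theorem 6.** *Under Assumption 1, LQOP is throughput-optimal. It can be implemented with $O(n^2)$ operations per slot.*

Stage 1 is within an additive constant of queue-length-based MaxWeight, and such errors are known to be harmless for stability [3], [13]. Appendix F gives the argument for our model.

## VI. Numerical Results

The values below come from the formulas, not from simulation. Let $q=1/2$, and let batches be i.i.d. with $\mathbb P(A=j)=\frac23\,3^{-j}$ for $j\ge0$. Then $p=1/2$, $\gamma=\log3$, $I_X=\log2$, $I_\gamma=\log\frac32$, and $\varphi_t(\theta)=t\log\frac2{3-e^\theta}$.

Direct maximization gives $I_A(0)=\log\frac98$. For an integer $x\ge1$, the choice $\theta=\log2$ gives $I_A(t,x)\ge x\log2$, and this $\theta$ is the maximizer when $t=x$. Hence $I_A(x)=x\log2$.

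| $b$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Formula (2) with $I_X$ in place of $I_\gamma$, as in [4] | 0.118 | 0.693 | 1.386 | 2.079 |
| Optimum $I^*(b)$, attained by LQOP | 0.118 | 0.693 | 1.216 | 1.622 |
| Every OPF policy | 0.118 | 0.523 | 0.929 | 1.334 |

For $b\ge2$ we have $I^*(b)=(b+1)\log\frac32$ and $I_{\rm OPF}(b)=\log\frac98+b\log\frac32$. The violation probabilities therefore differ by a factor $(4/3)^{n+o(n)}$.

## VII. Conclusion

We determined the optimal delay rate-function, and that of all OPF policies, for Markov-modulated arrivals with three types of unbounded tail. The OPF condition remains sufficient for superexponential tails, but it can rule out optimality already for geometric batches. Serving long queues first restores optimality at complexity $O(n^2)$.

Our results are logarithmic asymptotics. We do not claim that LQOP attains the additional boundary terms that arise for bounded arrivals in [1]. The proofs also use the fact that, under finite-state modulation, one large batch does not make later ones cheaper. Sources that can sustain a rate of order $n$ for several slots at a single cost remain to be understood.

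## Appendix A. Preliminary Estimates

We use two classical facts about a sum $S_m$ of $m$ i.i.d. copies of a variable $V\ge0$.

- *Cramér* [14, Section 2.2]: $-\frac1m\log\mathbb P(S_m\ge my)\to\sup_{\theta\ge0}[\theta y-\log\mathbb Ee^{\theta V}]$.
- *Nagaev* (see [15, Theorem 1]): if $-\log\mathbb P(V>x)\sim\gamma x^\alpha$ with $0<\alpha<1$, then $-m^{-\alpha}\log\mathbb P(S_m\ge m(\mathbb EV+y))\to\gamma y^\alpha$ for $y>0$.

Fix $b$. A packet is *old* if it arrived in a slot $\le-b-1$. Thus $W(0)>b$ means that an old packet remains at the end of slot $-1$. Statements in Appendices A–E hold for large $n$, uniformly over all sufficiently early starting times. For OPF policies we take $\ell=\lceil\sqrt n\rceil$, as a parameter of the analysis only. Put
$$k=\big\lceil\sqrt{n/\ell}\,\big\rceil,\qquad \Delta=k\ell+\big\lceil n/\sqrt k\,\big\rceil=o(n),\qquad \varepsilon=q(1-p)/20 .$$

A slot is *expanding* if every set of $k$ queues is jointly connected to at least $n-\Delta$ servers. By a union bound, this fails with probability at most $4^n(1-q)^{n\sqrt k}$, which is superexponentially small.

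Let $\bar A$ have tail $\max_y\mathbb P(A_i(0)>x\mid Y_i(0)=y)$. This is within a constant factor of the tail of $A$. Given the modulating chains, all batches are independent and stochastically smaller than $\bar A$. Choose an integer $M\ge1$ with $\mathbb E(\bar A-M)^+<\varepsilon/2$, and let $R(\tau)=\sum_i(A_i(\tau)-M)^+$.

A slot $\tau$ is *good* if it is expanding, $d(\tau)\ge qn/2$, and $\sum_i\min\{A_i(\tau),M\}\le(p+\varepsilon)n$. Otherwise it is *bad*. An interval of $t$ slots is *typical* if it has at most $\varepsilon t/M$ bad slots and $\sum R(\tau)\le\varepsilon nt$ over it.

For an integer $T\ge1$, let $J=[-T-b,-1]$. Let $\mathcal G$ be the event that all slots of $J$ are expanding and all intervals of at least $T$ slots that end at $-b-2$ are typical.

**Lemma 7.** *For every $K$ and every sufficiently large constant $T$, we have $\mathbb P(\mathcal G^c)\le e^{-Kn^\alpha}$.*

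*Proof.* By aperiodicity, there is an $m$ with $\mathbb E[A_i(m)\mid Y_i(0)=y]\le p+\varepsilon/2$ for all $y$. By Hoeffding's inequality, given the history up to slot $\tau-m$, slot $\tau$ is bad with probability at most $e^{-\kappa n}$, for some $\kappa>0$.

If more than $\varepsilon t/M$ of $t$ slots are bad, then more than $\varepsilon t/(Mm)$ bad slots lie in one residue class modulo $m$. This has probability at most $2^te^{-\kappa n\varepsilon t/(Mm)}$. Also, $\sum R(\tau)$ is stochastically smaller than a sum of $nt$ independent copies of $(\bar A-M)^+$, to which Cramér's or Nagaev's theorem applies.

Hence an interval of $t$ slots fails to be typical with probability at most $2e^{-\kappa'(nt)^\alpha}$, where $\kappa'>0$ does not depend on $t$. Sum over $t\ge T$, and add the probability that a slot of $J$ is not expanding. ∎

From now on, $K$ exceeds the exponent under consideration and $T$ is fixed accordingly, so $\mathcal G^c$ is negligible.

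A user is *heavy* if it receives more than $\ell$ packets during $J$. The packets that heavy users receive during $J$ are *heavy*, and all other packets are *light*. We write

- $H$ for the number of heavy packets;
- $h(\tau)$ for the number of heavy packets served in slot $\tau$;
- $a(t)$ for the number of light packets that arrive in $[-t-b,-b-1]$, where $1\le t\le T$.

Let $r=4(T+b)\Delta=o(n)$. For both kinds of policy, we will reduce a violation to inequalities of the form
$$H\ge Z-r, \tag{4}$$
$$a(t)+H\ge n(t+b-c)+Z-r. \tag{5}$$

**Lemma 8.** *Let $\alpha=1$ and $0\le\theta'\le\theta<\gamma$. Suppose that $\mathbb E[e^{-\theta Z}\mid\text{all arrivals}]\le e^{-n\beta+o(n)}$, with a nonrandom error term. Then (4) has probability at most $e^{-n\beta+o(n)}$, and (4) and (5) hold together with probability at most*
$$\exp\big(-n[\theta'(t+b-c)-\varphi_t(\theta')+\beta]+o(n)\big).$$

*Proof.* Let $V$ be the number of arrivals of one user during $J$. Since $\mathbb Ee^{\theta V}<\infty$ and $\ell\to\infty$, independence of the users gives
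$$\mathbb E\,e^{\theta'a(t)+\theta H}\le\Big(e^{\varphi_t(\theta')}+\mathbb E[e^{\theta V};V>\ell]\Big)^n=e^{n\varphi_t(\theta')+o(n)}.$$
Multiplying (4) by $\theta-\theta'$ and (5) by $\theta'$, and adding, we get
$$\theta'a(t)+\theta H-\theta Z\ge\theta'n(t+b-c)-\theta r.$$
Now apply Markov's inequality to the exponential of the left side. When $\theta'=0$, only (4) is used. ∎

**Lemma 9.** *Let $\alpha<1$ and $x>0$. Each of the events $\{H\ge xn\}$ and $\{a(t)+H\ge(pt+x)n\}$ has probability at most $\exp(-\gamma(xn)^\alpha(1+o(1)))$.*

*Proof.* Given $\delta>0$, choose $L$ with $\mathbb E(\bar A-L)^+\le\delta$, and let $R_L=\sum_i\sum_{\tau\in J}(A_i(\tau)-L)^+$. The number $n_H$ of heavy users is binomial with success probability $o(1)$. Hence, outside an event of probability $e^{-\Omega(n)}$,
$$L(T+b)n_H\le\delta n,\qquad \sum_i\sum_{\tau=-t-b}^{-b-1}\min\{A_i(\tau),L\}\le(pt+\delta)n.$$
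Then $H\le R_L+\delta n$ and $a(t)+H\le R_L+(pt+2\delta)n$. Either event thus forces $R_L\ge(x-2\delta)n$. Apply Nagaev's theorem to $n(T+b)$ copies of $(\bar A-L)^+$, and let $\delta\to0$. ∎

## Appendix B. Proof of Theorem 1

Let $\alpha=1$, $\gamma<\infty$, $c\ge1$ and $\delta\ge0$. Let $S$ be binomial with parameters $(cn,q)$ and independent of $A$. We claim that
$$\mathbb P(A>S+\delta n)\ge e^{-n(cI_\gamma+\gamma\delta)+o(n)}. \tag{6}$$
Take $y=qe^{-\gamma}/(1-q+qe^{-\gamma})$. The events $\{S\le ycn\}$ and $\{A>(yc+\delta)n\}$ have exponents $cD(y\|q)$ and $\gamma(yc+\delta)$, where $D$ is the binary relative entropy. Since $D(y\|q)+\gamma y=I_\gamma$, (6) follows.

**A large batch.** If $A_1(-b-1)>\sum_{\tau=-b-1}^{-1}d_1(\tau)$, then $W(0)>b$. By (6), this gives the bound $(b+1)I_\gamma$. For $\gamma=\infty$, use the event that the batch is nonempty and the sum is zero.

**An overload followed by a disconnection.** This event is from [1], [4]. Suppose more than $n(t+b-c)$ packets arrive in $[-t-b,-b-1]$. By Cramér's theorem and continuity, this has exponent $I_A(t,b-c)$. Some queue then holds an old packet at the end of slot $-c-1$. The first such queue is determined by the history, so it is disconnected throughout the next $c$ slots with conditional probability $e^{-ncI_X}$. Minimizing over $t$ and $c$ completes the case $\alpha=1$.

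Now let $\alpha<1$ and $x=\min\{q(b+1),b+1-p\}$. With probability tending to one, $\sum_{\tau=-b-1}^{-1}d_1(\tau)\le(q(b+1)+\delta)n$, and users $2,\dots,n$ receive at least $(p-\delta)n$ packets in slot $-b-1$. The independent event $A_1(-b-1)>(x+2\delta)n$ then overloads either the links of user 1 or the whole system. Its exponent is $\gamma(x+2\delta)^\alpha$. Let $\delta\to0$. ∎

## Appendix C. Proof of Theorem 2

Consider an expanding slot $\tau$ whose prefix omits some waiting packet. The prefix together with the next packet violates Hall's condition. Hence there is a nonempty set of queues that owns at least as many prefix packets as it has connected servers. If this set has at least $k$ queues, the prefix has at least $n-\Delta$ packets.

Call the slot *blocked* if the prefix has fewer than $n-\Delta$ packets. We have shown that *in a blocked slot, at least $d(\tau)$ prefix packets belong to a set of fewer than $k$ queues.*

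**Lemma 10.** *On $\mathcal G$, under any weakly OPF policy, the system is empty at the end of some slot in $[-T-b-1,-b-2]$.*

*Proof.* Otherwise, the last empty time up to $-b-2$ is followed by a typical interval of $t\ge T$ slots that ends at $-b-2$, and every slot of it ends with a backlog. At most $(p+3\varepsilon)nt$ packets arrive in this interval. So at most $(p+4\varepsilon)t$ of its good slots are unblocked.

Let $w(\tau)$ be the number of arrival slots represented in the prefix of slot $\tau$. All but the latest of them are completely cleared in slot $\tau$, so $\sum w(\tau)\le2t$. In a good blocked slot, at least $qn/2-kMw(\tau)$ served packets have position greater than $M$ in their batch. There are at most $\varepsilon nt$ such packets. The number of good blocked slots is therefore at most
$$\frac{\varepsilon nt+2kMt}{qn/2}\le\frac{3\varepsilon t}{q}.$$
At least $(1-\varepsilon)t$ slots are good, so $1-\varepsilon\le p+4\varepsilon+3\varepsilon/q$. This gives $1-p\le8\varepsilon/q=\frac25(1-p)$, a contradiction. ∎

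**Part 1: the rate-function is at least $I_{\rm OPF}(b)$.** Suppose that $\mathcal G$ holds and $W(0)>b$. Let $-t-b-1$ be the last empty time up to $-b-2$, so $1\le t\le T$. An old packet survives each slot of $[-t-b,-1]$. Hence the prefixes of these slots contain only old packets.

Let $\mathcal T$ be the set of blocked slots among them, let $c=|\mathcal T|$, and put $Z=\sum_{\tau\in\mathcal T}d(\tau)$. Each queue holds at most $\ell$ light packets, so $h(\tau)\ge d(\tau)-\Delta$ in a blocked slot. This gives (4). Each of the other $t+b-c$ slots serves at least $n-\Delta$ old packets, which gives (5).

The number of pairs $(t,\mathcal T)$ does not depend on $n$, so we may fix one.

For $\alpha=1$, we have $\mathbb Ee^{-\theta d(\tau)}\le ne^{-ng(\theta)}$. Thus Lemma 8 applies with $\beta=cg(\theta)$. Let $\theta\uparrow\gamma$ and optimize over $\theta'$. The exponent is at least $(b+1)I_\gamma$ if $c>b$, and at least $I_A(t,b-c)+cI_\gamma$ if $c\le b$.

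For $\alpha<1$ and any $\delta>0$, we have $Z-r\ge(qc-\delta)n$ outside an event of probability $e^{-\Omega(n)}$. If $c>b$, then (4) gives $H\ge(q(b+1)-\delta)n$. If $c\le b$, then (5) gives $a(t)+H\ge(pt+qb+1-p-\delta)n$. Apply Lemma 9 and let $\delta\to0$.

**Part 2: the rate-function is at most $I_{\rm OPF}(b)$.** First let $\alpha=1$. By Theorem 1, only the terms with $\gamma<\infty$ and $1\le c\le b$ remain. Fix $t\ge1$ and $\delta>0$, and take $T>t$. Consider three independent events.

- $\mathcal E_1$: none of users $2,\dots,n$ is heavy, and together they receive at least $n(t+b-c)$ packets in $[-t-b,-b-1]$.
- $\mathcal E_2$: user 1 receives at most $\ell$ packets in $J$ before slot $-b-1$, and $A_1(-b-1)>\delta n+\sum_{\tau=-c}^{-1}d_1(\tau)$.
- $\mathcal E_3$: $d(\tau)\ge qn/2$ for all $\tau\in[-b-1,-c-1]$.

We claim that together with $\mathcal G$ they imply a violation. Call all old packets *front* packets, except those beyond position $\ell$ in the batch $A_1(-b-1)$. The front packets form an initial segment of the order. By Lemma 10, from slot $-b-1$ on each queue holds at most $2\ell$ of them.

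By $\mathcal E_1$, at least $n$ front packets are waiting in each slot of $[-b-1,-c-1]$. The first $n-\Delta$ of them satisfy Hall's condition. Indeed, fewer than $k$ queues own at most $2k\ell\le qn/2$ of them, and larger sets of queues are connected to at least $n-\Delta$ servers. So the policy serves at most $\Delta$ other packets in each of these slots.

By the end of slot $-1$, the large batch has therefore received at most $\ell+(b+1)\Delta+\sum_{\tau=-c}^{-1}d_1(\tau)$ services. This is less than its size, which proves the claim.

Clearly $\mathbb P(\mathcal E_3)\to1$. Given $Y_1$, the two conditions in $\mathcal E_2$ are independent, and the first has probability at least $1/2$ by Markov's inequality. So (6) bounds the exponent of $\mathcal E_2$ by $cI_\gamma+\gamma\delta$.

For $\mathcal E_1$ we use the usual truncation. Let $V$ be the number of arrivals of user 2 during $J$, and put
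$$\varphi^L(\theta)=\log\mathbb E\big[e^{\theta A_2(-t-b,-b-1)};V\le L\big].$$
For any $y>t+b-c$, Cramér's theorem for the law conditioned on $V\le L$ bounds the exponent of $\mathcal E_1$ by $\sup_{\theta\ge0}[\theta y-\varphi^L(\theta)]$. For large $L$, the functions in brackets are continuous and have compact superlevel sets. They decrease to $\theta y-\varphi_t(\theta)$ as $L\to\infty$, so their suprema converge to $I_A(t,y-t)$. Letting $y\downarrow t+b-c$ and $\delta\downarrow0$ gives the bound $I_A(t,b-c)+cI_\gamma$.

Now let $\alpha<1$. Only the term $qb+1-p$ remains. With probability tending to one, all of the following hold: none of users $2,\dots,n$ is heavy, they receive at least $(p-\delta)n$ packets in slot $-b-1$, $d(-b-1)\ge qn/2$, and $\sum_{\tau=-b}^{-1}d_1(\tau)\le(qb+\delta)n$.

Suppose also that user 1 receives at most $\ell$ earlier packets in $J$ and that $A_1(-b-1)>(qb+1-p+3\delta)n$. On $\mathcal G$, the same Hall argument shows that at least $(p-\delta)n$ front packets are served in slot $-b-1$. The batch thus receives at most $\ell+(1-p+\delta)n+(qb+\delta)n$ services, and a violation occurs. The exponent of this event is $\gamma(qb+1-p+3\delta)^\alpha$. Let $\delta\to0$. ∎

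## Appendix D. Proofs of Corollary 3 and Proposition 4

**Corollary 3.** Parts 1 and 3 follow directly from (2), (3) and Theorems 1 and 2. For part 2, we have $\varphi_t=t\varphi_1$. Let
$$\theta^*=\sup\{\theta\ge0:\varphi_1(\theta)\le\theta\}\in(0,\gamma].$$
Then $I_A(x)\ge\theta^*x$ for $x\ge0$. Jensen's inequality gives $\varphi_1(\theta)\ge p\theta$, so $I_A(0)\le(1-p)\theta^*$.

As $q$ goes from 0 to 1, $I_\gamma$ increases continuously from 0 to $\gamma$. Hence $(1-p)\theta^*<I_\gamma<\theta^*$ on a nonempty open interval of $q$. For such $q$ and all large $b$,
$$I_A(b-c)+cI_X\ge b\min\{\theta^*,I_X\}>(b+1)I_\gamma .$$
Therefore $I^*(b)=(b+1)I_\gamma>I_A(0)+bI_\gamma\ge I_{\rm OPF}(b)$. ∎

**Proposition 4.** We repeat Part 2 of Appendix C with $c=b$, moving the overload one slot earlier. In $\mathcal E_1$, require at least $2n$ packets in slot $-b-2$. Take the front packets to be those that arrived by slot $-b-2$. They form an initial segment of every order allowed by Definition 1, and at least $n$ of them are waiting in slot $-b-1$. The rest of the argument is unchanged. Thus every weakly OPF policy has exponent at most $I_A(1,1)+bI_\gamma$.

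Now let the chain move from state 1 to state 0 with probability one, and from state 0 to either state with probability $1/2$. State 1 has stationary probability $1/3$. There are no arrivals in state 0. In state 1, the batch size is $2+j$ with probability $0.9\cdot10^{-j}$, $j\ge0$. Then $p=19/27$ and $\gamma=\log10$. At $q=5/6$ we have $I_X=\log6$ and $I_\gamma=\log4$. Also,
$$I_A(1,1)\le-\log\mathbb P(A\ge2)=\log3 .$$

It remains to compute $I^*(b)$. Let $f_y(t)=\mathbb E[5^{A_i(1,t)-t}\mid Y_i(1)=y]$, with $f_y(0)=1$. Then
$$f_1(t)=9f_0(t-1),\qquad f_0(t)=\tfrac1{10}\big(f_0(t-1)+f_1(t-1)\big).$$
By induction, $f_0\le1$ and $f_1\le9$. Taking $\theta=\log5$ gives $I_A(x)\ge x\log5-\log\frac{11}3$. Hence, for $b\ge13$,
$$I_A(b-c)+cI_X\ge b\log5-\log\tfrac{11}3\ge(b+1)\log4 .$$
So $I^*(b)=(b+1)\log4$, as claimed. ∎

## Appendix E. Proof of Theorem 5

By Theorem 1, it suffices to bound the violation probability from above.

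Call a queue *stuck* if it is connected to no idle server. Within a slot the set of idle servers only shrinks, so a stuck queue remains stuck. Every closed queue is stuck. In particular, so is every queue that ends the slot nonempty. If a queue is long after stage 1, then all servers connected to it were used in stage 1.

Let $B(\tau)$ be the total backlog at the end of slot $\tau$. In Parts 1–3 we work on $\mathcal G$.

**Part 1: there is a slot $\sigma\in[-T-b-1,-b-2]$ with $B(\sigma)\le\Delta$.** We first show that a good slot with $B(\tau)>\Delta$ satisfies
$$B(\tau)\le B(\tau-1)+R(\tau)-6\varepsilon n. \tag{7}$$
If at least $k$ queues end the slot nonempty, then at least $n-\Delta$ packets are served. At most $(p+\varepsilon)n+R(\tau)$ arrive, and (7) follows.

Otherwise, since $B(\tau)>k\ell$, some queue is long after stage 1. So stage 1 used at least $qn/2$ servers. Before stage 1, the total excess of the queue lengths over $\ell$ is at most $B(\tau-1)+R(\tau)$, because $\ell\ge M$. Each assignment in stage 1 lowers this excess by one. Hence $B(\tau)\le k\ell+B(\tau-1)+R(\tau)-qn/2$, and (7) follows again.

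In any slot, $B(\tau)\le B(\tau-1)+R(\tau)+Mn$. Let $\sigma$ be the last slot up to $-b-2$ with $B(\sigma)\le\Delta$, and let $t=-b-2-\sigma$. If $t\ge T$, the interval $(\sigma,-b-2]$ is typical, and
$$B(-b-2)\le\Delta+2\varepsilon nt-6\varepsilon(1-\varepsilon)nt<0.$$
This is impossible, so $t<T$.

**Part 2: properties of a slot $\tau\in(\sigma,-1]$.** The *checkpoint* of the slot is the first moment in stage 2 at which no open queue has an unscheduled old packet. Until then, stage 2 schedules only old packets. The slot is *full* if at most $\Delta$ servers are idle at the checkpoint. If it is not full, then by expansion fewer than $k$ queues are stuck at the checkpoint.

*(P1) Stage 1 schedules at most $\Delta$ light packets in total over $(\sigma,-1]$.*

Let $x_i$ be the backlog of user $i$ at the end of slot $\sigma$. A heavy user has at most $x_i$ light packets in this period. Any other user has at most $x_i+\ell$ packets in this period, and at least $\ell$ of them are unscheduled just after its last stage-1 assignment. Each user thus contributes at most $x_i$, and $\sum_ix_i\le\Delta$.

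*(P2) In a full slot, $h(\tau)$ plus the number of old light packets served is at least $n-2\Delta$.*

At least $n-\Delta$ packets are scheduled by the checkpoint. Each is old or was scheduled in stage 1. Now apply (P1).

*(P3) At the end of a slot that is not full, at most $2\Delta$ old light packets remain.*

The queues that hold them were closed by the checkpoint, so there are fewer than $k$ such queues. They hold at most $k\ell+B(\sigma)$ light packets.

*(P4) Suppose queue $i$ keeps an old packet, and either it is long after stage 1 or the slot is not full. Then stage 1 leaves unused at most $\Delta$ of the servers connected to $i$.*

In the first case, it leaves none. In the second case, $i$ was closed by the checkpoint. When it was closed, rules (a) and (b) both failed, so each server in question was held in stage 2 by a stuck queue. There are fewer than $k$ stuck queues. Each holds at most $\ell$ servers in stage 2, since a queue that is long after stage 1 receives none.

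**Part 3: the structure of a violation.** Suppose queue $i$ holds an old packet at the end of slot $-1$. Call $\tau\in[-b-1,-1]$ *congested* if all slots in $[-b-1,\tau]$ are full and queue $i$ is not long after stage 1 of slot $\tau$.

If $\tau$ is not congested and (P4) does not apply, then $\tau$ is full and some earlier slot in $[-b-1,\tau)$ is not. No old packets arrive after slot $-b-1$, so (P2) and (P3) give $h(\tau)\ge n-4\Delta$. Thus every uncongested slot satisfies
$$\text{the conclusion of (P4)}\qquad\text{or}\qquad h(\tau)\ge n-4\Delta. \tag{8}$$

*Case 1: no slot is congested.* By (8) and (P1), $h(\tau)\ge d_i(\tau)-4\Delta$ for all $\tau\in[-b-1,-1]$. Hence (4) holds with
$$Z=\sum_{\tau=-b-1}^{-1}d_i(\tau).$$

*Case 2: the last congested slot is $-c-1$, where $0\le c\le b$.* Let $-t-b-1$ be the last slot in $(\sigma,-b-2]$ that is not full, or $\sigma$ if there is none. Then $1\le t\le T$, and at most $2\Delta$ old light packets remain at the end of that slot. All slots of $[-t-b,-c-1]$ are full. Summing (P2) over them gives
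$$a(t)+2\Delta+\sum_{\tau=-t-b}^{-c-1}h(\tau)\ge(n-2\Delta)(t+b-c). \tag{9}$$

For the last $c$ slots we need a stronger bound than in Case 1. In a given slot, let $\xi_j=1$ if, at its turn in stage 1, server $j$ is connected to a long queue *other than $i$*. Otherwise let $\xi_j=0$. Define
$$u=\sum_j\xi_j,\qquad v=\sum_j(1-\xi_j)C_{i,j}(\tau),\qquad z_i(\tau)=\begin{cases}u,&v\le2\Delta,\\ n,&v>2\Delta.\end{cases}$$

We claim that $h(\tau)\ge z_i(\tau)-4\Delta$ for $\tau\in[-c,-1]$. Every server with $\xi_j=1$ is used in stage 1, so (P1) gives $h(\tau)\ge u-\Delta$. This settles the case $v\le2\Delta$.

Suppose $v>2\Delta$. Queue $i$ had at most $\ell$ packets at the end of slot $-c-1$, and one of them is still there. By FIFO, it receives fewer than $\ell$ servers in slot $\tau$. Each server counted by $v$ is either given to $i$ in stage 1 or left unused by stage 1. So the conclusion of (P4) would imply $v\le\ell+\Delta\le2\Delta$. It therefore fails, and (8) proves the claim.

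The claim and (9) show that (4) and (5) hold with
$$Z=\sum_{\tau=-c}^{-1}z_i(\tau).$$

**Part 4: the probabilities.** The variables $z_i(\tau)$ are defined on every sample path. Condition on all arrivals and on the connectivities before slot $\tau$. Then $\xi_j$ is determined by the links of servers $1,\dots,j-1$ and the links of server $j$ to queues other than $i$. The link $C_{i,j}(\tau)$ is independent of all of these. Revealing the servers in order, we obtain, for $\theta,\eta\ge0$,
$$\mathbb E\,e^{-\theta u-\eta v}\le\big(\max\{e^{-\theta},e^{-g(\eta)}\}\big)^n .$$
Moreover, $e^{-\theta z_i(\tau)}\le e^{-\theta n}+e^{2\eta\Delta}e^{-\theta u-\eta v}$. Take $\eta=\sqrt{n/\Delta}$, so that $\eta\Delta=o(n)$ and $g(\eta)\to I_X$. Uniformly in the conditioning,
$$\mathbb E\,e^{-\theta z_i(\tau)}\le e^{-n\min\{\theta,I_X\}+o(n)}. \tag{10}$$

There are only $O(n)$ choices of $(i,t,c)$, so we may fix one.

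Let $\alpha=1$. In Case 1, Lemma 8 applies with $\beta=(b+1)g(\theta)$, and letting $\theta\uparrow\gamma$ gives the exponent $(b+1)I_\gamma$. In Case 2, iterating (10) shows that Lemma 8 applies with $\beta=c\min\{\theta,I_X\}$. This gives the exponent
$$I_A(t,b-c)+c\min\{\gamma,I_X\}.$$
If $\gamma\ge I_X$, this is at least $I^*(b)$ by definition. If $\gamma<I_X$, it is at least $I_A(t,b)\ge I^*(b)$ by (1).

Let $\alpha<1$ and $\delta>0$, and discard events of probability $e^{-\Omega(n)}$. In Case 1, (4) gives $H\ge(q(b+1)-\delta)n$. In Case 2, (10) with $\theta=I_X$ and Markov's inequality give $Z-r\ge(c-\delta)n$. Then (5) gives
$$a(t)+H\ge(t+b-\delta)n\ge(pt+b+1-p-\delta)n.$$
Applying Lemma 9 and letting $\delta\to0$ completes the proof. ∎

## Appendix F. Proof of Theorem 6

Fix $n$, and let $\lambda$ be strictly inside $\Lambda^*$. By [1, Appendix A], $\Lambda^*$ consists of the vectors dominated by the mean service vector of a static randomized allocation. Hence there is a $\delta>0$ such that every nonnegative Euclidean unit vector $w$ satisfies
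$$\mathbb E\sum_j\max_iw_iC_{i,j}\ge\langle w,\lambda\rangle+\delta. \tag{11}$$

Let $Q$ be the queue-length vector after the arrivals of a slot, and let $D$ be the departure vector. Suppose server $j$ is connected to a queue with $Q_i>\ell+n$. Then stage 1 assigns it to a queue whose length is within $n$ of the longest connected one. Therefore
$$\langle Q,D\rangle\ge\sum_j\max_iQ_iC_{i,j}-n(\ell+n). \tag{12}$$

Choose $m$ so that, from any modulating states, the mean arrival vector over $m$ slots is within $m\delta/2$ of $m\lambda$ in norm. Start from a backlog vector $x\ne0$, and put $w=x/\|x\|$. Let $y$ be the change of the backlog over $m$ slots, and let $U$ be $nm$ plus the total arrivals in these slots. By (12), in each of the slots,
$$\langle w,D\rangle\ge\sum_j\max_iw_iC_{i,j}-\frac{n(\ell+n+2U)}{\|x\|}.$$
Also, since $\|y\|\le U$,
$$\|x+y\|-\|x\|\le\langle w,y\rangle+\min\Big\{2U,\frac{U^2}{2\|x\|}\Big\}.$$
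As $\mathbb EU<\infty$, (11) and dominated convergence bound the $m$-slot drift of $\|x\|$ by $-m\delta/2+o(1)$ as $\|x\|\to\infty$, uniformly in the rest of the state. By Foster's criterion, for some $x_0$ the set $\{\|x\|\le x_0\}$ is reached in expected time $O(1+\|x\|)$.

When all links are ON, the policy serves $n$ packets or empties the system. Since $\sum_i\lambda_i<n$, from any state with $\|x\|\le x_0$ the system empties within a fixed number of slots with probability bounded away from zero. The expected backlog after a failed attempt is bounded. Repeating the attempts, we see that the finite set of empty states is reached, and revisited, in finite expected time. This proves stability.

For the complexity, stage 1 takes $O(n)$ operations per server. In stage 2, maintain for each queue the number of idle servers connected to it. Each iteration then takes $O(n)$ operations, including the update of these numbers. Each iteration uses an idle server or closes a queue, so there are at most $2n$ iterations. ∎
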